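# Representation Theorems for Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Kleinberg's Consistency property was meant to let one reason about clustering without choosing an objective function or a generative model. We give conditions under which it forces both. Consider a consistent clustering function on $n$ points, defined for all positive distances with no triangle inequality. Assume a strengthened form of Richness, and assume that any relevant change of a distance breaks a tie. If the function respects a fixed length scale and $n\ge5$, we prove that it exactly optimizes a weighted correlation clustering objective. If instead it returns $k\ge2$ clusters and $n\ge2k+2$, we prove that it is a maximum a posteriori estimator in a weighted stochastic block model. Both statements have converses, and neither assumes symmetry among the points. The conclusion can fail when neither the scale nor the number of clusters is fixed.

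## 1 Introduction

A clustering method can be justified by the objective it optimizes, by a probabilistic model of the data, or by axioms about its behavior. The third kind of justification appears to commit one to the least. Kleinberg [9] proposed three axioms: Scale-Invariance; Richness, which says that every partition can occur; and Consistency, which says that tightening the clusters and drawing them apart does not change the answer. He proved that they are incompatible. He also showed that Consistency can be kept either by building in a length scale or by fixing the number of clusters.

This leaves the question of what the surviving methods look like. Consistency compares the outputs on two closely related inputs. It says nothing about ranking partitions, and still less about adding up evidence from different pairs of points. Economics offers a precedent for extracting such structure from a monotonicity condition: Roberts [15] showed that on an unrestricted domain with at least three outcomes, every truthful mechanism maximizes a weighted sum. There, however, money supplies a common unit from the start. In clustering no such unit is given.

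We show that a common unit can be derived. We use two properties besides Consistency. *Full Richness* asks that any admissible pattern on a set of pairs can be obtained by changing only the distances of those pairs. *Responsiveness* asks that a tie between two partitions be broken by changing any distance on which they disagree. Under these assumptions, and for $n$ not too small, both of Kleinberg's escape routes lead to the same place. The function transforms each distance monotonically, adds the results within clusters, and returns a global optimum. When the number of clusters is fixed, there is also a term for each partition that does not depend on the data.

Such an objective is a negative log-posterior in a model where the distances are independent given the partition. Thus, within this class, the three kinds of justification select the same methods. The assumptions are real restrictions, and Section 7 discusses what they leave out.

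**Earlier Characterizations.** Most characterizations in clustering single out linkage methods, using hierarchical, functorial or spanning-tree axioms [1, 4, 7, 18]. Puzicha, Hofmann and Buhmann [14] study additive costs, but they assume both the cost function and its additivity. Kleinberg [9, Theorem 3.2] proves that minimizing a sum over pairs is consistent; our results go in the opposite direction. For hierarchical outputs, Kuroda et al. [8] recently found a large and diverse family satisfying analogues of all three axioms. The objectives we reach are weighted forms of correlation clustering [3] and of block-model likelihoods [2]. It is known that many particular objectives can be read as such likelihoods [17].

The closest results lie in social choice. Responsiveness adapts a condition of May [11], and Full Richness resembles the decisiveness condition of Lavi, Mu'alem and Nisan [10]. Passing to sets of tied outcomes and then to pairwise comparisons is standard in proofs of Roberts' theorem; see Mishra and Sen [12]. Nehring and Pivato [13] characterize additive rules in judgment aggregation, using an axiom that relates a combination of independent problems to its parts. We work with a single point set, and must derive separability from the combinatorics of partitions. The one substantial theorem we import is that of Debreu [5] and Gorman [6], stated in Section 4.

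## 2 The Representation Theorems

Let $S=\{1,\dots,n\}$, and let $E$ be the set of unordered pairs of distinct points. A *distance function* is any map $d:E\to(0,\infty)$. We identify a partition with the set of pairs that it places in a common cluster. Two partitions *agree* on a pair if both contain it or neither does. A change in $d(e)$ *favors* $\Gamma$ if it is a decrease and $e\in\Gamma$, or an increase and $e\notin\Gamma$. A *$\Gamma$-transformation* is a collection of changes that all favor $\Gamma$.

Let $X$ be either the set $\Pi$ of all partitions of $S$ or the set $\Pi_k$ of partitions into exactly $k$ clusters. A *clustering function* $f$ maps distance functions to $X$. The first property is Kleinberg's.

> CONSISTENCY. If $d'$ is an $f(d)$-transformation of $d$, then $f(d')=f(d)$.

The second reduces to Richness, relative to $X$, in the case $P=E$.

> FULL RICHNESS. For every $d$, every $\Gamma\in X$ and every $P\subseteq E$, there is a $d'$ equal to $d$ outside $P$ such that $f(d')$ agrees with $\Gamma$ on $P$.

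Call $\Gamma$ a *contender* at $d$ if $d$ lies in the closure of $f^{-1}(\Gamma)$. Thus $f(d)$ is a contender, and any other contender is tied with it.

> RESPONSIVENESS. Suppose that $\Gamma$ and $\Gamma'$ are contenders at $d$ and disagree on $e$. After any change of $d(e)$ alone that favors $\Gamma$, the partition $\Gamma'$ is not a contender.

Finally, when $X=\Pi$, we make precise the idea of a built-in scale $r>0$.

> LENGTH SCALE $r$. If all distances within the clusters of $\Gamma$ are less than $r$, and all other distances exceed $r$, then $f(d)=\Gamma$.

**Theorem 2.1** *Let $n\ge5$ and $X=\Pi$. If $f$ satisfies Consistency, Full Richness, Responsiveness and Length Scale $r$, then there are increasing bijections $\varphi_e:(0,\infty)\to\mathbf R$ with $\varphi_e(r)=0$ such that the contenders at every $d$ are exactly the minimizers over $\Pi$ of*
$$\sum_{e\in\Gamma}\varphi_e(d(e)).$$

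**Theorem 2.2** *Let $k\ge2$, $n\ge2k+2$ and $X=\Pi_k$. If $f$ satisfies Consistency, Full Richness and Responsiveness, then there are increasing bijections $\varphi_e:(0,\infty)\to\mathbf R$ and a function $c:\Pi_k\to\mathbf R$ such that the contenders at every $d$ are exactly the minimizers over $\Pi_k$ of*
$$c(\Gamma)+\sum_{e\in\Gamma}\varphi_e(d(e)).\tag{1}$$

Conversely, minimizing either objective, with ties broken by a fixed order on $X$, gives a function with the listed properties. Indeed, a change of $d(e)$ favoring $\Gamma$ strictly improves $\Gamma$ relative to partitions that disagree with it on $e$, and does not affect its standing relative to the others. This shows that the contenders are the minimizers, and gives Consistency and Responsiveness. Full Richness holds because each $\varphi_e$ is onto. Length Scale $r$ follows from the signs of the terms.

Before turning to the proofs we record three consequences. In a *weighted block model*, one draws $\Gamma$ from a positive prior on $X$. One then draws the distances independently, with a positive density $p_e$ if $e\in\Gamma$ and a positive density $q_e$ otherwise. We require $q_e/p_e$ to be an increasing bijection of $(0,\infty)$.

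**Corollary 2.3** *Under the hypotheses of either theorem, $f$ always returns a maximum a posteriori partition for one fixed weighted block model. In Theorem 2.1 the prior is uniform.*

*Proof.* Since $\varphi_e$ takes both signs, there is a positive density $p_e$ with $\int p_e\exp(\varphi_e)=1$: mix one density for which this integral is below $1$ with one for which it is finite and above $1$. Put $q_e=p_e\exp(\varphi_e)$, and take the prior proportional to $\exp(-c)$, with $c=0$ in Theorem 2.1. The negative log-posterior is then (1) plus a term independent of $\Gamma$. ∎

**Corollary 2.4** *If in addition relabeling the points relabels the contenders accordingly, then all the $\varphi_e$ can be taken equal, and $c$ can be taken to depend only on the cluster sizes.*

*Proof.* All relabelings of the objective have the same minimizers, so their average does too. ∎

**Corollary 2.5** *For $k\ge2$ and $n\ge2k+2$, no clustering function into $\Pi_k$ satisfies Consistency, Full Richness and Responsiveness together with Scale-Invariance ($f(\alpha d)=f(d)$ for all $\alpha>0$).*

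This last corollary is proved at the end of Section 6.

## 3 Contenders and Ties

In Sections 3 to 6, $f$ satisfies Consistency, Full Richness and Responsiveness. We use the coordinates $x_e=\log(r/d(e))$, taking $r=1$ when there is no length scale. Inputs are then points of $\mathbf R^E$, and raising $x_e$ favors partitions that contain $e$.

We write $\sigma,\tau,\rho$ for members of $X$, and $F(x)$ for the set of contenders at $x$. The set of pairs on which $\sigma$ and $\tau$ disagree is $\Delta(\sigma,\tau)$. A *tie* of $\sigma$ and $\tau$ is an input at which both are contenders.

**Lemma 3.1** *(a) $F(y)\subseteq F(x)$ for all $y$ sufficiently near $x$.*

*(b) If $\sigma\in F(x)$ and $y$ is a $\sigma$-transformation of $x$, then $F(y)$ consists of the members of $F(x)$ that agree with $\sigma$ on every changed pair.*

*(c) Let $\sigma\in F(x)$ and $\tau\in F(y)$. If each coordinate of $x$ in $\Delta(\sigma,\tau)$ is at least as favorable to $\tau$ as that of $y$, then $x=y$ on $\Delta(\sigma,\tau)$ and $\tau\in F(x)$.*

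*Proof.* Part (a) holds because the finitely many sets $\{x:\sigma\in F(x)\}$ are closed.

For (b), we may assume that only one coordinate $e$ changes. Translating a sequence that converges to $x$, and applying Consistency, shows that a contender at $x$ agreeing with $\sigma$ on $e$ is a contender at $y$.

Conversely, let $\tau\in F(y)$. If $\tau$ disagreed with $\sigma$ on $e$, the same translation argument would give $\tau\in F(x)$, contrary to Responsiveness. So all contenders at $y$ agree with $\sigma$ on $e$, and the same holds at every $z$ strictly between $x$ and $y$. Take $y^m\to y$ with $f(y^m)=\tau$, and put $z^m=y^m+z-y$. For large $m$ we have $f(z^m)\in F(z)$, so Consistency gives $f(z^m)=f(y^m)=\tau$. Hence $\tau\in F(z)$, and letting $z\to x$ gives $\tau\in F(x)$.

For (c), let $z$ equal $y$ on $\Delta(\sigma,\tau)$, equal $\max(x,y)$ on $\sigma\cap\tau$, and equal $\min(x,y)$ elsewhere. It is a $\tau$-transformation of $y$, so $\tau\in F(z)$. It is also a $\sigma$-transformation of $x$, so (b) gives both conclusions. ∎

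**Lemma 3.2** *Let $\sigma\in X$ and $P\subseteq E$, and let the coordinates outside $P$ range over a compact set. There is an $M$ such that all contenders agree with $\sigma$ on $P$ whenever $x_e\ge M$ on $P\cap\sigma$ and $x_e\le-M$ on $P\setminus\sigma$.*

*Proof.* Fix the coordinates outside $P$. Apply Full Richness, and then move every coordinate in $P$ one unit further in favor of $\sigma$. By Lemma 3.1(b), all contenders now agree with $\sigma$ on $P$. This persists under small changes outside $P$ by (a), and under further favorable changes on $P$ by (b). Compactness finishes the proof. ∎

To *lock* $P$ is to give its coordinates such values, large enough that the change is a $\sigma$-transformation. Contenders that agree with $\sigma$ on $P$ survive locking. The next lemma turns a tie of two partitions into a tie of three.

**Lemma 3.3** *Let $\sigma,\tau\in F(x)$ and $\Delta=\Delta(\sigma,\tau)$.*

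*(a) Suppose $z=x$ on $\Delta$. Either $\sigma,\tau\in F(z)$, or at some point of the segment $[x,z)$ they are both contenders together with a $\rho$ that disagrees with them on a moving coordinate.*

*(b) Let $P\subseteq E\setminus\Delta$ and $g\notin P\cup\Delta$. Suppose some member of $X$ agrees with $\sigma$ on $P$ but not on $g$. Then for some such member $\rho$, all of $\sigma,\tau,\rho$ are contenders at an input equal to $x$ on $\Delta$.*

*Proof.* (a) By Lemma 3.1(c), $\tau$ is a contender wherever $\sigma$ is one on the segment. If $\sigma\notin F(z)$, let $y$ be the last point at which $\sigma$ is a contender. Take $y'$ slightly beyond $y$, and $\rho\in F(y')\subseteq F(y)$. If $\rho$ agreed with $\sigma$ on all moving coordinates, Lemma 3.1(c) would give $\sigma\in F(y')$.

(b) Apply Lemma 3.2 to the given member and $P\cup\{g\}$. This yields a value of $x_g$ at which $\sigma$ is not a contender once $P$ is locked strongly enough. Lock $P$ over the whole segment leading to that value, and apply (a). ∎

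We refer to (b) as *pushing $g$ with $P$ locked*.

A *weight system* on a set of pairs is a family of increasing bijections $w_e:\mathbf R\to\mathbf R$ with $w_e(0)=0$. Write $w_x(D)=\sum_{e\in D}w_e(x_e)$. Two systems are *proportional* on a set if they differ there by a single positive factor. Given a system on $E$, call $\{\sigma,\tau\}$ *tame* if $w_x(\sigma)-w_x(\tau)$ takes only finitely many values on the ties of $\sigma$ and $\tau$.

**Lemma 3.4** *If every $\{\sigma,\tau\}$ is tame, then there is a function $b:X\to\mathbf R$ such that $F(x)$ is the set of maximizers of $b(\sigma)+w_x(\sigma)$ for every $x$.*

*Proof.* Around each $x_0$ choose an open ball $B$ on which $F(x)\subseteq F(x_0)$. By tameness and continuity, we can make $B$ so small that
$$U_B(x)=w_x(\sigma)-w_{x_0}(\sigma)$$
is the same for all $\sigma\in F(x)$. The function $U_B$ is continuous.

On the intersection of two such balls, $U_B-U_{B'}$ is continuous and takes finitely many values, so it is constant. Since $\mathbf R^E$ is simply connected, the $U_B$ can be adjusted by constants to form one continuous function $U$.

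On $\{x:\sigma\in F(x)\}$, the function $U(x)-w_x(\sigma)$ is locally constant. This set is connected, since any two of its points have a common $\sigma$-transformation. Let $b(\sigma)$ be the constant value.

Now fix $\tau$ and put $R(x)=U(x)-b(\tau)-w_x(\tau)$. Move all coordinates at unit speed in favor of $\tau$. Any time and any slightly later time share a contender $\sigma$. Between these times $R$ changes by the change in $w_x(\sigma)-w_x(\tau)$, which is negative unless $\sigma=\tau$. So $R$, being continuous, is nonincreasing along the path. It eventually vanishes, by Lemma 3.2. Hence $R(x)\ge0$, with strict inequality exactly when $\tau\notin F(x)$. ∎

Taking $c=-b$ and $\varphi_e(s)=-w_e(\log(r/s))$ gives (1). It remains to find a weight system and prove tameness.

## 4 Walls Between Partitions

Write $\sigma\succeq\tau$ *at* $x$ if $\sigma$ is a contender at some input equal to $x$ on $\Delta(\sigma,\tau)$. This depends only on those coordinates of $x$. By Lemma 3.1(c),
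$$\sigma\succeq\tau\text{ at }x\ \text{ and }\ \tau\in F(x)\quad\Longrightarrow\quad\sigma\in F(x).\tag{2}$$
Write $\sigma\sim\tau$ if both $\sigma\succeq\tau$ and $\tau\succeq\sigma$. We make no assumption that these relations are transitive. The *wall* $W(\sigma,\tau)\subseteq\mathbf R^{\Delta(\sigma,\tau)}$ is the set on which $\sigma\sim\tau$. By (2), it is the projection of the set of ties.

Call distinct $\sigma,\tau$ *adjacent* if no third member of $X$ agrees with them outside $\Delta=\Delta(\sigma,\tau)$. Consider such a pair and an axis-parallel line in $\mathbf R^\Delta$. By Full Richness, each of $\sigma\succeq\tau$ and $\tau\succeq\sigma$ holds somewhere on the line. Lock $E\setminus\Delta$ over the segment between two such points. Only $\sigma$ and $\tau$ can then be contenders, so connectedness gives a tie.

By Lemma 3.1, this tie is unique on the line, and $\sigma\succeq\tau$ holds exactly there and on the side favoring $\sigma$. Thus on the wall each coordinate is a function of the others. This function is strictly monotone in each variable by Lemma 3.1(c), and it is onto in each variable. It is therefore continuous.

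We say that a system $w$ gives *weights* for the wall if the wall is a level set of $w_x(\sigma)-w_x(\tau)$. A set $J\subseteq\Delta$ is *separable* if, for $a,a'\in\mathbf R^J$ and $b,b'\in\mathbf R^{\Delta\setminus J}$,
$$(a,b),\ (a',b),\ (a,b')\in W(\sigma,\tau)\quad\Longrightarrow\quad(a',b')\in W(\sigma,\tau).$$
For disjoint sets of points $A,B$, let $A\times B$ denote the set of pairs with one point in each.

We use the following form of the **Debreu–Gorman theorem** [5, 6]. Let $u:\mathbf R^m\to\mathbf R$, with $m\ge3$, be continuous and strictly increasing in each variable. Call a set of variables *independent* if the ordering that $u$ induces on it does not depend on the values of the other variables. If the independent two-element sets form a connected graph on the $m$ variables, then $u(x)=h(\sum_i u_i(x_i))$ with $h$ and the $u_i$ continuous and strictly increasing. (Gorman's theorem on overlapping sets makes every set independent, and Debreu's theorem then gives the sum.)

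**Lemma 4.1** *Let $\sigma,\tau$ be adjacent, with $\Delta=A\times B$ and $|\Delta|\ge4$. If all sets $A'\times B$ and $A\times B'$ with $A'\subseteq A$ and $B'\subseteq B$ are separable, then the wall $W$ has weights.*

*Proof.* First, if $J$ and $K$ are separable and $J\cup K\ne\Delta$, then $J\cap K$ is separable. List the coordinates in the order $J\cap K$, $J\setminus K$, $K\setminus J$, and the rest. Suppose $W$ contains $(a,p,q,s)$, $(a',p,q,s)$ and $(a,p',q',s')$. Choose $s''$ with $(a,p,q',s'')\in W$. Separability of $J$ gives $(a',p,q',s'')\in W$, and separability of $K$ then gives $(a',p',q',s')\in W$.

It follows that any two pairs in the same row or column of $A\times B$ form a separable set. The graph of these sets stays connected when one pair $e_0$ is deleted. Reverse coordinates so that every increase favors $\sigma$, and write $W$ as the graph $x_{e_0}=-u$. A separable set avoiding $e_0$ is independent for $u$: whether $u(a,b)-u(a',b)$ vanishes does not depend on $b$, so by continuity neither does its sign. The Debreu–Gorman theorem now puts $W$ in the form $\sum_{e\in\Delta}u_e(x_e)=0$.

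Each coordinate can be solved for in terms of the others. So, with all other coordinates fixed, the range of $u_e$ is the negative of the range of $u_{e'}$, shifted by the remaining terms. Varying a third coordinate shows that this interval is invariant under a nonzero translation, so it is $\mathbf R$. Undoing the reversals and subtracting constants gives weights. ∎

The next lemma is a standard Pexider-type uniqueness statement.

**Lemma 4.2** *Let $w,w'$ be weight systems on $J$. Fix signs $\epsilon_e$, put $\ell(a)=\sum_e\epsilon_ew_e(a_e)$, and define $\ell'$ likewise. The systems are proportional in each of the following cases.*

*(a) $|J|\ge2$, and $\ell'$ is a function of $\ell$ wherever $\ell$ lies in some nonempty open interval.*

*(b) $|J|\ge3$, and a level set of $\ell$ is contained in a level set of $\ell'$.*

*Proof.* (a) In the variables $s_e=\epsilon_ew_e(a_e)$, we have $\sum_e g_e(s_e)=h(\sum_e s_e)$ with continuous $g_e$. Fix $t$ in the interval. Any value of $s_e$ can be completed to a vector with sum $t$. Hence $g_e(s_e+\delta)-g_e(s_e)=h(t+\delta)-h(t)$ for all small $\delta$, all $e$ and all $s_e$. So the $g_e$ are linear with a common slope.

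(b) On the level set, the part of $\ell$ omitting $e$ determines $a_e$, and therefore the part of $\ell'$ omitting $e$. Apply (a) to each $J\setminus\{e\}$. ∎

Separability will come from ties of three partitions. Let $J,K,L$ be disjoint sets with
$$\Delta(\sigma,\tau)=J\cup K,\qquad\Delta(\sigma,\rho)=J\cup L.$$
Let $\rho'$ be the set of pairs that differs from $\sigma$ exactly on $K\cup L$. It need not belong to $X$.

**Lemma 4.3** *Suppose $\sigma,\tau,\rho$ are contenders at an input with values $(a,b,t)$ on $J,K,L$. Suppose also that for all $a'',b''$, some input with values $(a'',b'',t)$ has a contender among $\sigma,\tau,\rho,\rho'$. If $(a',b)$ and $(a,b')$ lie in $W(\sigma,\tau)$, then $\sigma,\tau,\rho$ are contenders at an input with values $(a',b',t)$.*

*Proof.* Call $(a'',b'')$ *good* if $\sigma,\tau,\rho$ are contenders at some input with values $(a'',b'',t)$. By (2) and the second hypothesis, two conditions suffice for goodness:

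- two of the relations $\sigma\sim\tau$, $\sigma\sim\rho$, $\tau\sim\rho$ hold;
- if $\rho'\in X$, then $\sigma\succeq\rho'$ or $\tau\succeq\rho'$.

With $t$ fixed, the comparisons of $\sigma$ with $\rho$ and of $\tau$ with $\rho'$ depend only on $J$. Those of $\tau$ with $\rho$ and of $\sigma$ with $\rho'$ depend only on $K$.

At $(a',b)$ we therefore have $\sigma\sim\tau$, $\tau\sim\rho$ and $\sigma\succeq\rho'$, so this point is good. At $(a,b')$ we have $\sigma\sim\tau$, $\sigma\sim\rho$ and $\tau\succeq\rho'$, so it is good too. Finally, $(a',b')$ inherits $\sigma\sim\rho$ from the first point, and $\tau\sim\rho$ and $\sigma\succeq\rho'$ from the second. ∎

The last lemma of this section assembles the weights of different walls. A *cut* is a partition into two nonempty sides.

**Lemma 4.4** *Let $|Y|\ge4$. For each $u\in Y$, let $w^u$ be a system on the pairs of $Y$ containing $u$. Suppose each cut $\{A,B\}$ of $Y$ with both sides of size at least $2$ carries one or more systems on $A\times B$. Suppose each of these is proportional to $w^u$ on its pairs containing $u$, for every $u$. Then all these systems, and all the $w^u$, are proportional to restrictions of one system on the pairs of $Y$.*

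*Proof.* If a system on $A\times B$ equals $\lambda_uw^u$ at $u$, then for $u,v$ on opposite sides we have $w^u_{uv}=\kappa(u,v)w^v_{uv}$ with $\kappa(u,v)=\lambda_v/\lambda_u$. Every $4$-cycle alternates across some cut, so the product of $\kappa$ around it is $1$.

Hence the product around a triangle is unchanged when a vertex is replaced by a new one. Three replacements reverse the orientation of a triangle, so its product equals its own inverse and is $1$. We can therefore rescale the $w^u$ so that $\kappa\equiv1$, which defines one system. In each cut we then have $\lambda_u=\lambda_v$ for all $u,v$ on opposite sides, so $\lambda$ is constant. ∎

## 5 Clustering with a Length Scale

We now prove Theorem 2.1. Length Scale $r$ gives $F(0)=\Pi$. Lemma 3.1(c) with $y=0$ therefore yields the following.

**(Z)** If $\sigma\in F(x)$, with $x\ge0$ on $\tau\setminus\sigma$ and $x\le0$ on $\sigma\setminus\tau$, then $\tau\in F(x)$ and $x=0$ on $\Delta(\sigma,\tau)$.

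**Step 1: merging does not depend on context.** Let $\tau$ arise from $\sigma$ by merging clusters $A$ and $B$. These partitions are adjacent. Let $\sigma'=\{A',B'\}$ be any cut of $S$ with $A\subseteq A'$ and $B\subseteq B'$, and let $\tau'=\{S\}$. We claim that $\sigma,\tau$ compare at $a\in\mathbf R^{A\times B}$ exactly as $\sigma',\tau'$ compare at $a$ extended by zeros.

Let $y$ equal $a$ on $A\times B$, lock the pairs inside $A$ and inside $B$, and set all other coordinates to $0$. On the support of $y$, each contender agrees with $\sigma$ and $\sigma'$, or with $\tau$ and $\tau'$. By (Z), $\sigma\in F(y)$ if and only if $\sigma'\in F(y)$. The same holds for $\tau,\tau'$, and at least one of these two cases occurs. The claim follows from (2).

**Step 2: each cut has weights.** Let $\sigma=\{A,B\}$ and $\tau=\{S\}$. Split $B$ into nonempty sets $B_1,B_2$, and put
$$J=A\times B_1,\qquad K=A\times B_2,\qquad L=B_1\times B_2.$$
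With the pairs inside $A,B_1,B_2$ locked, the possible contenders are $\sigma,\tau$ and
$$\rho=\{A\cup B_1,B_2\},\qquad\rho'=\{A\cup B_2,B_1\},\qquad\omega=\{A,B_1,B_2\}.$$

Let $(a,b)\in W(\sigma,\tau)$. Start from a corresponding tie, raise the values $t$ on $L$ until they are positive, and then move $t$ linearly to $0$ with the three blocks locked. If Lemma 3.3(a) produces a third contender while $t>0$, it is $\rho$ or $\rho'$, since (Z) excludes $\omega$.

Otherwise $\sigma,\tau$ are contenders at $t=0$, and so is $\omega$ by (Z). We then have $\tau\succeq\rho'$. By Step 1 this implies $\rho\succeq\omega$, so $\rho$ is a contender by (2).

In either case, $\sigma$ and $\tau$ tie with $\rho$ or $\rho'$ at some $t\ge0$. For this $t$, (Z) makes $\sigma$ a contender whenever $\omega$ is one. Thus Lemma 4.3 applies, after exchanging $B_1$ and $B_2$ if necessary, and $J$ is separable. The same argument splits $A$. Since $|A||B|\ge n-1\ge4$, Lemma 4.1 gives weights. The wall contains $0$, so its equation is $w_x(A\times B)=0$.

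**Step 3: one system serves for all merges.** By Step 1 and Lemma 4.2(b), the weights of two cuts are proportional on any common subrectangle with at least three pairs. Let $w^u$ be the weights of the cut isolating $u$.

For a cut $\{A,B\}$ with $u\in A$ and $|B|\ge3$, the weights on $\{u\}\times B$ are therefore proportional to $w^u$. If $|B|=2$, the same follows by first comparing with the cut obtained by moving a point of $A\setminus\{u\}$ into $B$. Lemma 4.4 now gives one system $w$ on $E$. By Step 1, it has the following property.

**(M)** If $\sigma\in F(x)$, then $w_x(A\times B)\le0$ for any two clusters $A,B$ of $\sigma$. Also $w_x(A\times B)\ge0$ for any division of a cluster of $\sigma$ into $A$ and $B$.

**Step 4: from merges to arbitrary ties.** We show that $w_x(\sigma)=w_x(\tau)$ at every tie. A *cell* of $\sigma,\tau$ is a nonempty intersection of a cluster of $\sigma$ with a cluster of $\tau$. We use induction on the number of cells.

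Let $N=E\setminus(\sigma\cup\tau)$. Lower the coordinates in $N$ until they are negative. Then move them linearly to $0$, with the pairs inside cells locked. None of this changes $w_x(\sigma)-w_x(\tau)$. Apply Lemma 3.3(a).

Suppose first that a third contender $\rho$ appears while the coordinates in $N$ are still negative. It keeps cells whole, and one of its clusters $C$ contains a pair of $N$. Join two cells of $C$ by a red edge if they share a cluster of $\sigma$, and by a blue edge if they share a cluster of $\tau$.

This graph is connected, since otherwise $C$ could be divided across pairs of $N$ alone, contrary to (M). It uses both colors, since otherwise $C$ would lie inside one cluster of $\sigma$ or of $\tau$. A red edge shows that $\sigma,\rho$ have fewer cells than $\sigma,\tau$, and a blue edge shows the same for $\rho,\tau$. By induction, all three partitions have equal weight at this input.

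Suppose instead that $\sigma,\tau$ are contenders at an input $y$ with $y=0$ on $N$. Summing (M) over pairs of clusters of $\sigma$ gives $w_y(\tau\setminus\sigma)\le0$. Summing (M) over the divisions that detach one cell from its cluster in $\tau$ gives $2w_y(\tau\setminus\sigma)\ge0$. So this weight is zero, and by symmetry so is $w_y(\sigma\setminus\tau)$.

Every pair of partitions is thus tame, and Lemma 3.4 applies. Since $F(0)=\Pi$, the function $b$ is constant. This proves Theorem 2.1. ∎

## 6 Clustering with a Fixed Number of Clusters

We now prove Theorem 2.2. There is no longer an input at which all partitions are known to tie, so weights must be carried from one wall to the next.

**Step 1: two clusters at a time.** Fix $Y\subseteq S$ with $|Y|\ge5$, and a partition of $S\setminus Y$ into $k-2$ clusters. The members of $X$ having these clusters correspond to the cuts of $Y$. We show that one system gives weights for all walls among them.

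Let $\sigma^T$ be obtained by moving each point of $T\subseteq Y$ to the other side. If $\sigma^T\ne\sigma$ and $\sigma^T\in X$, the two are adjacent and disagree exactly on $T\times(Y\setminus T)$. Divide $Y$ into nonempty sets $T_1,T_2,T_3$, and put
$$J=T_1\times T_2,\qquad K=T_1\times T_3,\qquad L=T_2\times T_3.$$
With all other pairs locked, the possible contenders are $\sigma$, $\tau=\sigma^{T_1}$, $\rho=\sigma^{T_2}$ and $\rho'=\sigma^{T_3}$. At most one of these has an empty side and so fails to lie in $X$. From any tie of $\sigma,\tau$, pushing a pair of $L$ gives a tie with $\rho$ or $\rho'$. So $J$ is separable by Lemma 4.3, and every wall has weights by Lemma 4.1.

**(L)** *If $\sigma,\tau,\rho\in X$ and $|J|\ge2$, the weights of $W(\sigma,\tau)$ and $W(\sigma,\rho)$ are proportional on $J$.*

To prove this, let $\ell(a)$ be the contribution of $J$ to $w_x(\tau)-w_x(\sigma)$ for the first wall. The weights are onto. Hence every sufficiently large value of $\ell$ is attained at some $(a,b)\in W(\sigma,\tau)$ with all coordinates of $a$ far in favor of $\tau$ and all coordinates of $b$ far in favor of $\sigma$.

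All these coordinates favor $\rho$ over $\rho'$. By Lemma 3.2 with $P=E$, together with (2), $\rho'$ cannot be a contender at an input with these values. Pushing therefore gives a tie of $\sigma,\tau,\rho$ at some $(a,b,t)$. Whenever $\ell(a')=\ell(a)$, Lemma 4.3 with $b'=b$ gives $(a',t)\in W(\sigma,\rho)$. Now (L) follows from Lemma 4.2(a).

For $u\in Y$ and a cut $\pi$ of $Y\setminus\{u\}$, let $W(u,\pi)$ be the wall between the two placements of $u$. We claim that its weights are independent of $\pi$, up to a factor.

Suppose distinct cuts $\pi,\pi'$ agree on a pair $zz'$. Then $\pi'=\pi^T$ for some $T\subsetneq Y\setminus\{u\}$ containing $z$ and $z'$. Let $\sigma$ be a placement of $u$ in $\pi$. By (L), the weights of $W(u,\pi)$ and of $W(u,\pi')$ are both proportional on $\{u\}\times T$ to those of $W(\sigma,\sigma^T)$. In particular, they are proportional to each other on $\{uz,uz'\}$.

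Two cuts agree on some pair containing $z$ unless they differ only by moving $z$. In that case any third cut agrees with each of them on such a pair. So the weight of $uz$ in $W(u,\pi)$ is a fixed function times a factor $\exp\alpha_z(\pi)$.

Encode the sides of $\pi$ by signs $s_z$. We have shown that $\alpha_z-\alpha_{z'}$ depends only on $s_zs_{z'}$, so it equals $\beta_{zz'}+\gamma_{zz'}s_zs_{z'}$. These differences sum to zero around any three points. Every sign pattern on three points occurs, because $|Y\setminus\{u\}|\ge4$. The three products of signs and the constant function are linearly independent, so every $\gamma_{zz'}$ vanishes. This proves the claim.

Finally, take a wall $W(\sigma,\sigma^A)$ on $A\times B$ with $|A|,|B|\ge2$, and let $u\in A$. In at least one of its two partitions, $u$ can be moved without emptying a side. By (L), the weights of the wall on $\{u\}\times B$ are proportional to those for moving $u$. Lemma 4.4 completes Step 1.

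**Step 2: one system for all single moves.** Let $\pi$ be a partition of $S\setminus\{u\}$ into $k$ clusters, and let $\sigma_A$ place $u$ in the cluster $A$. Since $n-1>2k$, some cluster $Z$ has at least three points. By Step 1, every wall $W(\sigma_Z,\sigma_A)$ has weights.

For two other clusters $A,B$, the proof of (L) applies to $\sigma_Z,\sigma_A,\sigma_B$ with
$$J=\{u\}\times Z,\qquad K=\{u\}\times A,\qquad L=\{u\}\times B,$$
since locking the other pairs leaves only these three partitions. We can thus scale the weights to form one system $w^{u,\pi}$ on all pairs containing $u$. A tie of $\sigma_A,\sigma_B$ can be pushed to include $\sigma_Z$. So, for any two placements of $u$, their weight difference under this system is constant on their ties.

We next remove the dependence on $\pi$. Call $\pi$ *roomy* for $z,z'$ if these points lie in a union of two clusters having at least four points in total. By Step 1 and Lemma 4.2(b), redividing that union changes $w^{u,\pi}$ on $\{uz,uz'\}$ only by a common factor.

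Such redivisions connect all partitions that are roomy for $z,z'$. First put $z,z'$ in a cluster $C$ of size at least three. Then absorb into $C$ all but one point of each other cluster. Finally, exchange the remaining singletons with points of $C\setminus\{z,z'\}$ as desired.

Thus each $z,z'$ determines two weights up to a common factor. These determinations are compatible, because any three points lie in one cluster of some $\pi$. They therefore come from one system $w^u$. An arbitrary $\pi$ is roomy for $z,z'$ whenever $z'\in Z$, so $w^{u,\pi}$ is proportional to $w^u$.

Any three points of $S$ lie in a set $Y$ to which Step 1 applies. Hence $w^u_{uv}$ is a multiple of $w^v_{uv}$, and the ratios multiply to $1$ around every triangle. Rescaling gives one system $w$ on $E$. For this system, two members of $X$ that agree on all pairs avoiding some point are tame. Indeed, if they are distinct, their common restriction to the other points has $k$ clusters, so they are two placements as above.

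In the remaining steps we use a simple observation. If every tie of $\sigma,\tau$ can be pushed to include some $\rho$ with $\{\sigma,\rho\}$ and $\{\rho,\tau\}$ tame, then $\{\sigma,\tau\}$ is tame. This holds because pushing preserves $w_x(\sigma)-w_x(\tau)$ and there are finitely many choices of $\rho$.

**Step 3: partitions with $k$ anchors.** Call $T\subseteq S$ a set of *anchors* for $\sigma,\tau$ if its points lie in distinct clusters in both partitions. Suppose there are $k$ anchors $t_1,\dots,t_k$, and label clusters by their anchors. We prove tameness by induction on the number $m$ of points whose labels differ. The case $m\le1$ is Step 2.

For $m\ge2$, choose two such points: $y$ with labels $i\to j$, and $z$ with labels $i'\to j'$. Let $P$ consist of the pairs joining each point to the anchors whose labels it has in neither partition. Locking $P$ restricts each point to its labels in $\sigma$ and $\tau$.

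*Case A: $(i,j)=(i',j')$, or $j=i'$, or $i=j'$.* Here $\sigma$ and $\tau$ agree on $yz$, but moving just one of $y,z$ changes the status of this pair. Push $yz$ with $P$ locked. The resulting $\rho$ differs from each of $\sigma,\tau$ in fewer than $m$ labels.

*Case B: exactly one of $i=i'$ and $j=j'$ holds.* Exchanging $\sigma$ and $\tau$ if necessary, assume $i=i'$.

*Case C: the four labels are distinct.*

In Cases B and C we have $j'\notin\{i,j\}$. Remove $yt_{j'}$ from $P$ and push it, obtaining a $\rho$ that gives $y$ the label $j'$. If $\rho$ differs from both $\sigma$ and $\tau$ away from $y$, then it differs from each in fewer than $m$ labels.

If $\rho$ equals $\sigma$ away from $y$, then $\{\sigma,\rho\}$ is a single move and $\{\rho,\tau\}$ is in Case A. If $\rho$ equals $\tau$ away from $y$, then $\{\rho,\tau\}$ is a single move. The pair $\{\sigma,\rho\}$ is then in Case A if we began in B, and in Case B if we began in C. Treating the cases in order completes the induction.

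**Step 4: creating anchors.** We prove by downward induction on $|T|$ that partitions with an anchor set $T$ are tame. Any single point is an anchor set, so this covers all pairs of partitions.

Let $1\le|T|<k$. Choose $y$ in a cluster of $\sigma$ that misses $T$. There is a $t\in T$ such that $y$ is separated from $T\setminus\{t\}$ in both partitions. Fix $T,t,y$, and consider all pairs $\sigma,\tau$ that have $T$ as anchors and separate $y$ from $T\setminus\{t\}$.

Within this class we use a second induction, on the number $\delta(\sigma,\tau)$ of pairs in $\Delta(\sigma,\tau)$ that avoid $y$. The case $\delta=0$ is Step 2. Otherwise lock $\{y\}\times(T\setminus\{t\})$, together with all pairs that avoid $y$ and lie outside $\Delta(\sigma,\tau)$. For any $\rho$ obtained by pushing, both new pairs remain in the class, and
$$\delta(\sigma,\rho)+\delta(\rho,\tau)=\delta(\sigma,\tau).$$
So we need only consider outcomes $\rho$ that equal $\sigma$ or $\tau$ away from $y$. There are three cases.

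*(i) Neither partition contains $yt$.* Then $T\cup\{y\}$ is a larger anchor set.

*(ii) Exactly one does, say $\tau$.* Choose $z$ in a cluster of $\tau$ that misses $T$. If the cluster of $z$ in $\sigma$ also misses $T$, then $T\cup\{z\}$ is a larger anchor set. If that cluster contains $t$, then $(T\setminus\{t\})\cup\{y,z\}$ is one.

Otherwise $\sigma$ puts $z$ with an anchor other than $t$, so both partitions separate $y$ from $z$. Push $yz$. This is allowed, as moving $y$ to the cluster of $z$ in $\tau$ respects the locks. The locks prevent $\rho$ from equaling $\sigma$ away from $y$. If $\rho$ equals $\tau$ away from $y$, then $\{\rho,\tau\}$ is a single move and $\{\sigma,\rho\}$ is in case (i).

*(iii) Both do.* Push $yt$, which is allowed because $y$ can be moved to a cluster of $\sigma$ missing $T$. If $\rho$ equals one of $\sigma,\tau$ away from $y$, it is a single move from that partition and is in case (ii) with the other.

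All pairs of partitions are now tame, and Lemma 3.4 proves Theorem 2.2. ∎

*Proof of Corollary 2.5.* Consider the wall for moving $u$ between clusters $A$ and $B$, with $|A|\ge2$. Scale-Invariance makes it invariant under adding $1$ to every coordinate. By Lemma 4.2(b), its weights satisfy $w_e(s+1)=\lambda w_e(s)+w_e(1)$.

If $\lambda\ne1$, then since $w_e$ is onto there is an $s$ with $w_e(s+1)=w_e(s)$, which is impossible. So $\lambda=1$, and invariance requires
$$\sum_{z\in A}w_{uz}(1)=\sum_{z\in B}w_{uz}(1).$$
The same equation must hold after a point is transferred from $A$ to $B$. All terms are positive, so this is a contradiction. ∎

## 7 Relaxing the Hypotheses

One might expect a common generalization in which $X=\Pi$, there is no length scale, and the term $c$ is allowed. This is false.

**Theorem 7.1** *For $n\ge4$, there is a clustering function into $\Pi$ that satisfies Consistency, Full Richness and Responsiveness, but does not minimize any objective of the form (1).*

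*Proof.* Let $O=\{x:\sum_e|x_e|<1/4\}$. Divide the coordinates into two groups of size at least two. Choose four distinct points $(a,b),(a',b),(a,b'),(a',b')$ of $O$, each with coordinate sum $0$. Let $\psi\ge0$ be smooth and compactly supported in $O$, with all partial derivatives less than $1$ in absolute value. Choose it to vanish at the first three points and not at the fourth.

Give $\sigma$ the score $\sum_{e\in\sigma}x_e$. Add $1$ for the partition into singletons, and add $1+\psi(x)$ for $\{S\}$. Let $f$ maximize the score, breaking ties by a fixed order.

Inside $O$ only these two trivial partitions can win, and their score difference is strictly monotone in every coordinate. Outside the support of $\psi$ the scores are additive. So Consistency and Responsiveness hold near every input. Subdividing segments gives Consistency globally. Responsiveness follows as well: by Consistency, a rival that is a contender after an unfavorable change is a contender after every smaller such change. Full Richness holds because the added terms are bounded.

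The two trivial partitions tie at the first three points. An objective of the form (1) would make them tie at the fourth, where $\{S\}$ is the only contender. ∎

Responsiveness cannot be dropped from Theorem 2.1 either. For odd $p$, maximize $\sum_{e\in\sigma}x_e^p$ with fixed tie-breaking. At each input the answer stabilizes as $p\to\infty$. When the $|x_e|$ are distinct and nonzero, the limit is the Mutex Watershed of Wolf et al. [16].

This limit inherits Consistency and Length Scale $r$. It satisfies Full Richness because the coordinates of largest magnitude prevail. But suppose that all points other than $u$ are held together by large coordinates, and that the coordinates at $u$ are $(1,-1,s,0,\dots,0)$. Then joining $u$ and isolating $u$ are tied for every $|s|<1$, which no objective of the form (1) permits.

Finally, Full Richness plays the role that the unrestricted domain plays in Roberts' theorem. It excludes single-linkage and the ordinary sum-of-pairs function, and our use of it requires inputs that violate the triangle inequality. The theorems make no claim about functions defined only on metrics. Finding the right analogue for that domain is a natural next question.

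## References

[1] M. Ackerman, S. Ben-David, D. Loker, "Characterization of linkage-based clustering," *Proc. COLT*, 2010.

[2] C. Aicher, A. Jacobs, A. Clauset, "Adapting the stochastic block model to edge-weighted networks," arXiv:1305.5782, 2013.

[3] N. Bansal, A. Blum, S. Chawla, "Correlation clustering," *Machine Learning* 56 (2004).

[4] G. Carlsson, F. Mémoli, "Classifying clustering schemes," *Foundations of Computational Mathematics* 13 (2013).

[5] G. Debreu, "Topological methods in cardinal utility theory," in *Mathematical Methods in the Social Sciences*, Stanford University Press, 1960.

[6] W. M. Gorman, "The structure of utility functions," *Review of Economic Studies* 35 (1968).

[7] N. Jardine, R. Sibson, *Mathematical Taxonomy*, Wiley, 1971.

[8] D. Kuroda, M. Dreveton, M. Grossglauser, P. Thiran, "Hierarchical clustering can jointly satisfy richness, consistency, and scale invariance," arXiv:2609.11173, 2026.

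[9] J. Kleinberg, "An impossibility theorem for clustering," *Advances in Neural Information Processing Systems* 15, 2002.

[10] R. Lavi, A. Mu'alem, N. Nisan, "Towards a characterization of truthful combinatorial auctions," *Proc. FOCS*, 2003.

[11] K. May, "A set of independent necessary and sufficient conditions for simple majority decision," *Econometrica* 20 (1952).

[12] D. Mishra, A. Sen, "Roberts' theorem with neutrality: A social welfare ordering approach," *Games and Economic Behavior* 75 (2012).

[13] K. Nehring, M. Pivato, "Majority rule in the absence of a majority," *Journal of Economic Theory* 183 (2019).

[14] J. Puzicha, T. Hofmann, J. Buhmann, "A theory of proximity based clustering: Structure detection by optimization," *Pattern Recognition* 33 (2000).

[15] K. Roberts, "The characterization of implementable choice rules," in *Aggregation and Revelation of Preferences*, North-Holland, 1979.

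[16] S. Wolf, A. Bailoni, C. Pape, N. Rahaman, A. Kreshuk, U. Köthe, F. Hamprecht, "The Mutex Watershed and its objective," arXiv:1904.12654, 2019.

[17] J.-G. Young, G. St-Onge, P. Desrosiers, L. Dubé, "Universality of the stochastic block model," arXiv:1806.04214, 2018.

[18] R. B. Zadeh, S. Ben-David, "A uniqueness theorem for clustering," *Proc. UAI*, 2009.
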